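# Gradient Descent Is Not Optimal among Deterministic Algorithms in Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In three dimensions, following a descent path and walling it in cost the same order of queries. We break this tie by sampling a wall in installments while the path approaches it. For $f:\mathbb R^3\to[0,1]$ with 1-Lipschitz gradient, we obtain a deterministic algorithm that finds a point with $\|\nabla f(x)\|\le\varepsilon$ using

$$O\!\left(\frac{\varepsilon^{-2}}{\log\log(1/\varepsilon)}\right)$$

exact value queries. The same method gives $O(\varepsilon^{-1}/\sqrt{\log\log(1/\varepsilon)})$ queries on the three-dimensional torus and cube, and $O_K(n/\sqrt{\log\log n})$ queries for Li's balanced-cube problem with a fixed curvature bound $K$. The algorithm uses only the upper half of the smoothness inequality. Under that one-sided hypothesis, we prove deterministic lower bounds of $\Omega(\varepsilon^{-2}/\log^3(1/\varepsilon))$ on $\mathbb R^3$ and $\Omega(\varepsilon^{-1}/\log^3(1/\varepsilon))$ on the torus. They persist under two-sided smoothness if the output must be an approximate coordinatewise local minimum, as ours is. The exponent for ordinary stationarity under two-sided smoothness remains open.

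## 1 Introduction

Can a deterministic algorithm do better than gradient descent in $\mathbb R^3$? Rescale so that the smoothness constant and the target gradient norm are both one. Descent then lowers the function by $T$ in $O(T)$ queries and travels a distance $O(T)$. Alternatively, one can sample the boundary of a box of side $O(T)$ around the starting point. A mesh of width $\sqrt T$ determines the boundary minimum to within $O(T)$, at a cost of

$$\left(T/\sqrt T\right)^{d-1}. \tag{1.1}$$

Sampling wins in the plane and loses in dimension four. In dimension three the two methods tie at every scale.

Our algorithm rests on the following observation:

*a nearly straight path reveals its destination at many scales, so the wall that stops it can be paid for in installments.*

Consider a path from the center of a sphere to the sphere, whose length exceeds the radius by at most $E$. Watch it during $2m$ phases, in each of which its remaining distance $r$ is halved. A sideways displacement $\rho$ in one phase wastes length of order $\rho^2/r$. Hence, in at least half of the phases, the current position predicts the exit point to within $O(\sqrt{Er/m})$. Sampling a disc of that radius with mesh $\sqrt r$ would cost $O(E/m)$ queries. We sample only a $1/m$ share of it, always choosing a share that has not yet been sampled. The exit point is still covered, and the total cost is

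$$2m\cdot\frac1m\cdot O\!\left(\frac Em\right)=O\!\left(\frac Em\right). \tag{1.2}$$

For this price, either a sample provides a shortcut of length $\Omega(E)$, or the path wastes length $E$. Waste is also useful, because a path that winds at many scales is cheap to enclose.

Each use of this dichotomy saves only a $2^{-O(m)}$ fraction of the queries. We therefore nest it $2^{O(m)}$ times, which is possible with $m$ of order $\log\log T$. The result is a deterministic algorithm that finds an $\varepsilon$-stationary point of a 1-smooth $f:\mathbb R^3\to[0,1]$ with

$$O\!\left(\varepsilon^{-2}/\log\log(1/\varepsilon)\right) \tag{1.3}$$

value queries.

Our starting point is the scale-adaptive Cut-and-Flow paper of Li. It proves an $O(1/\varepsilon)$ bound on $\mathbb T^3$ and an $O(\sqrt K\,n)$ bound for finding a *balanced cube* of an integer potential on $(\mathbb Z/n\mathbb Z)^3$ with second differences bounded by $K$. Li asks whether the *trap or escape* operation, which either encloses a descent or makes progress, has a subquadratic implementation in $\mathbb R^3$. Li also asks whether linear cost is necessary for balanced cubes. Bound (1.3) answers the first question positively in the sense of $o(\varepsilon^{-2})$. The answer to the second is negative: our descent improves the two compact bounds to

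$$O\!\left(\frac{\varepsilon^{-1}}{\sqrt{\log\log(1/\varepsilon)}}\right)
\qquad\text{and}\qquad
O_K\!\left(\frac{n}{\sqrt{\log\log n}}\right). \tag{1.4}$$

The earlier results nearest to these are the following. After the work of Vavasis (1993) and Bubeck and Mikulincer (2024), Hollender and Zampetakis (2025) settled the planar problem, obtained $O(1/\varepsilon)$ on $[0,1]^3$, and singled out dimension three as open. Ou, Paudice and Wang (2027) proved that the deterministic exponent on $\mathbb R^d$ is two for $d\ge4$. On $\mathbb R^3$ they determine the randomized exponent, $(\sqrt{13}-1)/2$, and leave the deterministic complexity between $\widetilde\Omega(\varepsilon^{-(\sqrt{17}-1)/2})$ and $O(\varepsilon^{-2})$. Their deterministic upper bound on $[0,1]^3$ is also $O(1/\varepsilon)$. To our knowledge, (1.3) and (1.4) are the first deterministic improvements on these orders. No such saving exists on $\mathbb R^d$ for $d\ge7$, where Zhou, Liu and Suzuki (2026) prove an $\Omega(\varepsilon^{-2})$ bound.

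Two ingredients of the algorithm come from other subjects. Filling a distant wall in stages is how Conway (1996) catches an angel that must always advance. Charging squared deviations to excess length is the Pythagorean estimate behind the traveling salesman theorem of Jones (1990). The new step is to combine them so that a descent path, which may turn in any direction, pays for every evasion.

The saving is small, and we prove that methods of this kind cannot make it polynomial. Like gradient descent, our algorithm needs only an upper bound on curvature. In that class every deterministic algorithm requires

$$\Omega\!\left(\varepsilon^{-2}/\log^3(1/\varepsilon)\right) \tag{1.5}$$

queries on $\mathbb R^3$. The same bound holds for 1-smooth functions if no coordinate step of length $\varepsilon$ may substantially improve the output. The adversary extends a descending path in response to the queries, as in Vavasis (1993) and Ou, Paudice and Wang (2027). Its hierarchical routes are related to unpredictable paths (Benjamini, Pemantle and Peres, 1998) and to strategies for the three-dimensional angel (Kutz, 2005; Bollobás and Leader, 2006).

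We do not determine the exponent of ordinary stationarity for 1-smooth functions, since an algorithm might exploit saddle points. Our bounds count queries only, and the constants make the improvement purely asymptotic.

**Organization.** Section 2 reduces the upper bounds to a lattice problem. Section 3.1 constructs the accelerated descent, Section 3.2 derives (1.3) and (1.4), and Section 3.3 proves the lower bounds. The appendices contain the route lemma and the smoothing argument used in Section 3.3.

## 2 Sinks, probes, and traps

Distances are Euclidean, and functions on $\mathbb T^3=\mathbb R^3/\mathbb Z^3$ are identified with their periodic lifts. A $C^1$ function is *1-smooth* if its gradient is 1-Lipschitz. It is *upper-smooth* if it satisfies the weaker condition

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2 \tag{2.1}$$

for all $x,y$. A point is $\varepsilon$-stationary if its gradient has norm at most $\varepsilon$. On $[0,1]^3$ we first delete the components whose descent direction leaves the cube. Our algorithms query only exact values, while our lower bounds also allow gradients.

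Call $x$ an *$\varepsilon$-sink* of $f$ if no feasible step $\pm\varepsilon e_i$ lowers $f$ by $\varepsilon^2/20$ or more. This is the approximate coordinatewise local minimum of the abstract. We search for such points on a lattice.

**Definition 2.1 (Potential and sink).** A *box* is a product of three integer intervals, possibly infinite. For $K\ge1$, a *$K$-potential* on a box $H$ is a function $u:H\to\mathbb R$ such that

$$u(v+e_i)-2u(v)+u(v-e_i)\le K$$

whenever the three vertices lie in $H$. A vertex $v$ is a *sink* if none of its neighbors $v\pm e_i\in H$ has value at most $u(v)-1$.

*Plain descent* repeatedly queries the neighbors and moves to one that is lower by at least one. For an integer potential, a sink is exactly a weak local minimum.

**Lemma 2.2 (Sinks are stationary).** *Let $f$ be upper-smooth on $\mathbb R^3$, $\mathbb T^3$ or $[0,1]^3$. Let $h>0$, with $1/h$ an integer in the last two cases. Then $u(v)=20f(hv)/h^2$ is a 20-potential. If $v$ is a sink of $u$, then $hv$ is an $h$-sink of $f$ and is $h$-stationary.*

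*Proof.* Adding (2.1) for the steps $\pm he_i$ gives the first claim. The two definitions of a sink agree under this scaling. At a sink, (2.1) shows that each feasible coordinate direction has directional derivative greater than $-11h/20$. Finally, $11\sqrt3/20<1$. □

For a finite box $P$, let $\partial P$ be the set of its vertices with at least one extreme coordinate. All boxes below are tacitly intersected with $H$, and empty ones are ignored.

**Lemma 2.3 (Probe).** *Let $u$ be a $K$-potential, let $P$ have sides at most $R$, and let $\eta>0$. With $O(1+KR^2/\eta)$ queries one can find $y\in\partial P$ such that $u(y)\le\min_{\partial P}u+\eta$.*

*Proof.* If a sequence $g$ on $[p,q]$ has second differences at most $K$, then $g(t)+\frac K2(t-p)(q-t)$ is concave. Hence

$$\min\{g(p),g(q)\}\le g(t)+K(q-p)^2/8.$$

On each face, query a product mesh that contains the endpoints and has gaps at most $h=\max\{1,\lfloor\sqrt{\eta/K}\rfloor\}$. If $h=1$, the sampled minimum is exact. Otherwise, rounding the two free coordinates of a minimizer in turn increases its value by at most $Kh^2/4\le\eta$. □

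We call this a *probe of $P$ with accuracy $\eta$*. It is a lattice version of the face nets used by Hollender and Zampetakis and by Li.

**Lemma 2.4 (Trap).** *Suppose a probe of $P$ with accuracy $\eta$ returned $y$, and $x\in P$ satisfies $u(x)<u(y)-\eta$. Then plain descent from $x$ reaches a sink and queries only vertices of $P$.*

*Proof.* Every iterate is lower than every vertex of $\partial P$, so none reaches $\partial P$. The box is finite. □

## 3 Walls in installments

### 3.1 Accelerated descent

**Theorem 3.1 (Sublinear trap or escape).** *Fix $K\ge1$. Given a $K$-potential $u$, a vertex $x$, and $T\ge16$, a deterministic algorithm returns either a sink of value at most $u(x)$ or a vertex of value at most $u(x)-T$, using*

$$O_K(T/\log\log T)$$

*queries.*

*Proof idea.* We allow a procedure $a$ queries per unit of decrease, less $a/4$ per unit of displacement. When several calls are concatenated, any excess of path length over net displacement leaves part of this allowance unused. So does a shortcut. A wall built in installments forces one of these outcomes and costs less than it saves. The concatenation is therefore a procedure with a slightly smaller $a$, and we iterate.

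**Definition 3.2 (Move).** An *$(a,\sigma,s)$-move* is a procedure that starts at a vertex $x$ of known value and queries only vertices within distance $s$ of $x$. It either *stops* at a sink of value at most $u(x)$, or *returns* a queried vertex $x'$. When it returns, its drop $D=u(x)-u(x')$, displacement $\ell=\|x'-x\|$, and number of queries $Q$ satisfy

$$D\ge\max\{1,\sigma\ell\},\qquad Q\le a(D-\ell/4),\qquad Q\le s. \tag{3.1}$$

Increasing $a$ or $s$, or decreasing $\sigma$, preserves these conditions. One step of plain descent is an $(8,1,6)$-move.

We first record the geometric estimate behind (1.2).

**Lemma 3.3 (Nearly straight paths are predictable).** *Let $r_j=2^{-j}R$ and $E=r_{2m}$. Suppose $x_1,\dots,x_{2m+1}\in\mathbb R^3$ satisfy*

$$R/2\le\|x_j\|\le\|x_{j+1}\|\le\|x_j\|+2r_j\qquad(1\le j\le2m),$$

*and the excesses $\delta_j=\|x_{j+1}-x_j\|-(\|x_{j+1}\|-\|x_j\|)$ have sum at most $E$. Put $w_j=Rx_j/\|x_j\|$. Then at least $m$ indices $j\le2m$ satisfy*

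$$\|w_{2m+1}-w_j\|^2\le320Er_j/m. \tag{3.2}$$

*Proof.* The law of cosines gives

$$\|x_{j+1}-x_j\|^2-(\|x_{j+1}\|-\|x_j\|)^2=\frac{\|x_j\|\,\|x_{j+1}\|}{R^2}\,\|w_{j+1}-w_j\|^2.$$

Since $0\le\delta_j\le E\le r_j$, the left side is at most $5\delta_jr_j$. Thus $\|w_{j+1}-w_j\|^2\le20\delta_jr_j$. By Cauchy–Schwarz and $\sum_{k\ge0}2^{-k/2}<4$,

$$\|w_{2m+1}-w_j\|^2\le20\Big(\sum_{i\ge j}\sqrt{\delta_ir_i}\Big)^2\le80\sqrt{r_j}\sum_{i\ge j}\delta_i\sqrt{r_i}.$$

Divide by $r_j$ and sum over $j$:

$$\sum_j\frac{\|w_{2m+1}-w_j\|^2}{r_j}\le80\sum_i\delta_i\sum_{j\le i}\sqrt{r_i/r_j}\le320E.$$

Fewer than $m$ terms can exceed $320E/m$. □

A shortcut is found by an approximate probe, so it may descend slightly less steeply than the path it replaces. To keep this loss from accumulating, we correct it with an older move that is steeper and at most twice as expensive.

**Lemma 3.4 (One improvement).** *There are absolute constants $C\ge8$ and $m_0$ with the following property. Let $m\ge m_0$ and $s\ge8^m$ be integers, and suppose*

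$$0<a\le8,\qquad \tfrac12\le\sigma<\sigma+\tau\le1,\qquad a\tau\ge CK/m. \tag{3.3}$$

*From an $(a,\sigma,s)$-move $\mathcal M$ and a $(2a,\sigma+\tau,s)$-move $\mathcal N$ for $K$-potentials, one can construct an*

$$\big(a/(1+32^{-m}),\ \sigma,\ 32^ms\big)\text{-move}.$$

*Proof.* Translate the starting vertex to the origin. Set

$$E=m^2s,\qquad R=4^mE,\qquad \Lambda=m16^mE,$$

and, for $1\le j\le2m$,

$$r_j=2^{-j}R,\qquad \eta_j=\tau r_j/128,\qquad \rho_j=\sqrt{320Er_j/m}.$$

Condition (3.3) implies $a,\tau\ge1/m$. For $m\ge256$ we therefore have

$$2s\le\eta_j\le s^2,\qquad \rho_j\ge ms,\qquad s\le ar_j/32. \tag{3.4}$$

**The wall.** Partition $\mathbb Z^3$ into cubic *tiles* with $s$ vertices per side, and group them into cubic *cells* with $m$ tiles per side. A tile has diameter less than $2s$. A *wall vertex* is one with $R\le\|v\|\le R+s$, and a *wall tile* is a tile containing a wall vertex.

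A spherical shell of thickness $t$ has volume $O(t\rho^2)$ inside any ball of radius $\rho$. Each cell therefore contains $O(m^2)$ wall tiles. Divide them into $m$ *batches* of $O(m)$ tiles each, allowing empty batches.

**The procedure.**

1. Probe $[-2R,2R]^3$ with accuracy $\Lambda$. If the result has value at most $u(0)-\Lambda$, return it.
2. Otherwise, apply $\mathcal M$ repeatedly from the origin. For $1\le j\le2m$, let $x_j$ be the first iterate of norm at least $R-r_j$. On reaching it, pause for *phase $j$*. Select every cell that contains a wall vertex within $2\rho_j$ of $w_j=Rx_j/\|x_j\|$. In each selected cell, take the first unused batch, if any, and probe its tiles with accuracy $\eta_j$.
3. Suppose a probe in phase $j$ returns a vertex $y$ with
$$u(y)\le u(x_j)-\sigma\|y-x_j\|+2\eta_j. \tag{3.5}$$
Then jump to $y$, apply $\mathcal N$ until the value has fallen by a further $r_j/64$ or more, and return the resulting vertex.
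4. If no jump occurs, return the first iterate $x_*$ of norm at least $R$.

If a call to $\mathcal M$ or $\mathcal N$ stops, we stop at the same sink. We also compare each iterate of Step 2, including $x_*$, with the probes already made in Steps 1 and 2. If Lemma 2.4 applies, we stop at the sink it provides.

In particular, unless we stop, all iterates of Step 2 have value greater than $u(0)-2\Lambda$. Each call drops by at least one, so the procedure terminates. The calls to $\mathcal N$ travel at most $r_j/32+s$ in total. Hence all queries lie within $4R$ of the origin.

Assume from now on that the procedure returns, with drop $D$, displacement $\ell$, and cost $Q$.

**Cost of the probes.** Step 1 costs $O(KR^2/\Lambda)=O(KE/m)$. By the shell estimate and (3.4), phase $j$ selects $O(\rho_j^2/(ms)^2)$ cells. It costs

$$O\!\left(\frac{\rho_j^2}{m^2s^2}\cdot m\cdot\frac{Ks^2}{\eta_j}\right)=O\!\left(\frac{KE}{m^2\tau}\right).$$

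All probes together cost $O(KE/(m\tau))$. Choose $C$ in (3.3) so that this is at most $aE/32$.

**The saving.** Let $Q'$ count the queries made by the calls to $\mathcal M$ and $\mathcal N$. We claim that

$$D\ge\max\{1,\sigma\ell\},\qquad Q'\le a(D-\ell/4)-aE/16. \tag{3.6}$$

A return in Step 1 has $Q'=0$, $\ell\le4R$ and $D\ge\Lambda\ge8R$, so (3.6) holds.

In the other cases, let $D_0\ge1$ be the total drop of the calls to $\mathcal M$, and let $L_0$ be the sum of their displacements. Then $D_0\ge\sigma L_0$, and these calls cost at most $a(D_0-L_0/4)$.

Suppose we return in Step 3. Let $D_1$ be the drop after $x_j$, and let $L_1$ be the length of the jump plus the displacements of the calls to $\mathcal N$. Since $\sigma+\tau\le1$, a call to $\mathcal N$ with drop $D'$ and displacement $\ell'$ has $D'-\sigma\ell'\ge\tau D'$. These surpluses total at least $\tau r_j/64=2\eta_j$, which cancels the error in (3.5). Thus $D_1\ge\sigma L_1$. Moreover, $L_1\ge\|y-x_j\|\ge r_j-3s\ge r_j/2$, so

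$$a(D_1-L_1/4)\ge aL_1/4\ge ar_j/8.$$

The calls to $\mathcal N$ before the last cost at most $2a\cdot r_j/64$, and the last costs at most $s$. By (3.4), their total is at most $ar_j/16$. Now (3.6) follows from $D=D_0+D_1$, $\ell\le L_0+L_1$ and $r_j\ge E$.

Suppose we return in Step 4. It suffices to prove $L_0-\ell\ge E$. Assume otherwise, and set $x_{2m+1}=x_*$. Each call moves at most $s$, so $x_*$ is a wall vertex and

$$R-r_j\le\|x_j\|\le R-r_j+s\qquad(j\le2m).$$

By the triangle inequality, the excesses $\delta_j$ sum to at most $L_0-\ell<E$. Lemma 3.3 now shows that $\|x_*-w_j\|\le\rho_j+s\le2\rho_j$ in at least $m$ phases. The cell of $x_*$ was selected in each of them, so all its batches were probed.

Let $j$ be the phase in which the tile of $x_*$ was probed, and let $y$ be the result. Since Lemma 2.4 did not apply to $x_*$,

$$\begin{aligned}u(y)&\le u(x_*)+\eta_j\\&\le u(x_j)-\sigma\|x_*-x_j\|+\eta_j\\&\le u(x_j)-\sigma\|y-x_j\|+2s+\eta_j.\end{aligned}$$

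By (3.4), this would have triggered a jump in phase $j$. The contradiction proves (3.6).

**The new parameters.** Adding the probes to (3.6) gives $Q+aE/32\le a(D-\ell/4)$. The calls to $\mathcal M$ cost at most $2a\Lambda\le16\Lambda$, and everything else costs at most $R$. Hence $Q\le17\Lambda$. For large $m$,

$$4R\le17\Lambda=17m^316^ms\le32^ms,\qquad \frac{aE}{32}\ge\frac{Q}{544m^216^m}\ge32^{-m}Q.$$

Therefore $(1+32^{-m})Q\le a(D-\ell/4)$, as required. □

*Proof of Theorem 3.1.* Put $m=\lfloor\frac17\log_2\log_2T\rfloor$. Plain descent handles values of $T$ bounded in terms of $K$, so assume that $m$ is large.

Let $a_i=8\cdot2^{-i}$, and let $I$ be the largest index with $a_I\ge4CK/m$. Then $a_I<8CK/m$ and $I\le m$. Define

$$\sigma_0=1,\qquad \tau_i=\frac{CK}{ma_i},\qquad \sigma_i=\sigma_{i-1}-\tau_i\qquad(1\le i\le I).$$

The $\tau_i$ double at each index and $\tau_I\le1/4$, so every $\sigma_i$ is at least $1/2$.

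A plain descent step is an $(a_0,\sigma_0,8^m)$-move. Suppose we have a move $\mathcal N$ whose first two parameters are $(a_{i-1},\sigma_{i-1})$. Starting from $\mathcal M=\mathcal N$, apply Lemma 3.4 repeatedly with $\sigma=\sigma_i$ and $\tau=\tau_i$. Replace $\mathcal M$ each time and keep $\mathcal N$ fixed. The hypotheses hold as long as $a\ge a_i$. After at most $32^m$ applications, we have a move with parameters $(a_i,\sigma_i)$.

This produces an $(a_I,1/2,s)$-move with

$$\log_2s\le3m+5m^232^m\le64^m\le(\log_2T)^{6/7}.$$

Run it repeatedly until it stops or the total drop reaches $T$. All calls but the last cost at most $a_IT$ together. If values are cached, the last costs at most $(2s+1)^3=T^{o(1)}$, whether it stops or returns. The total is $O(KT/m)$. □

### 3.2 The whole space, the torus, and balanced cubes

**Theorem 3.5 (Three-dimensional upper bounds).** *For small $\varepsilon$ and large $n$, deterministic value-query algorithms achieve the following.*

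*(i) For upper-smooth $f:\mathbb R^3\to\mathbb R$ with $f(0)-\inf f\le1$, an $\varepsilon$-stationary point is found with $O(\varepsilon^{-2}/\log\log(1/\varepsilon))$ queries.*

*(ii) For upper-smooth $f$ on $\mathbb T^3$ or $[0,1]^3$, an $\varepsilon$-stationary point is found with $O(\varepsilon^{-1}/\sqrt{\log\log(1/\varepsilon)})$ queries.*

*(iii) For an integer potential on $(\mathbb Z/n\mathbb Z)^3$ with second differences bounded by a fixed $K\ge1$, a weak local minimum, and hence a balanced cube, is found with $O_K(n/\sqrt{\log\log n})$ queries.*

*In particular, (i) and (ii) hold for 1-smooth functions.*

*Proof idea.* On the whole space, we request a larger drop than is available. On compact domains, we substitute Theorem 3.1 for plain descent in the Cut-and-Flow recursion of Bubeck and Mikulincer, choosing the accuracy at each scale as Li does.

*Proof.* For (i), apply Lemma 2.2 with $h=\varepsilon$, and Theorem 3.1 from the origin with $T=20\varepsilon^{-2}+1$. A drop of $T$ is impossible, so the algorithm returns a sink.

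For the other parts, we show that $O_K(n/\sqrt{\log\log n})$ queries find a sink of a $K$-potential on $H=\{0,\dots,n\}^3$, or of an $n$-periodic one on $H=\mathbb Z^3$. Write $\eta(R)=R\sqrt{\log\log R}$.

Maintain a finite box $P\subseteq H$ and a pivot $p\in P$ that is strictly lower than every *exit vertex*, meaning a vertex of $P$ with a neighbor in $H\setminus P$. Any sink of $u|_P$ with value at most $u(p)$ is then a sink of $u$.

**Initialization.** In the finite case, take $P=H$ and any pivot. In the periodic case, probe $P=\{0,\dots,n\}^3$ with accuracy $\eta(n)$. Apply Theorem 3.1 on $H$ from the result, with $T=\eta(n)+1$. Unless a sink is found, the output is lower than all of $\partial P$. Its periodic translate in $P$ is a pivot.

**One cut.** Let $R>16$ be the longest side of $P$. Probe a middle layer perpendicular to that side with accuracy $\eta(R)$. The layer equals its own boundary, so this approximates its minimum. From the lower of the result and $p$, apply Theorem 3.1 to $u|_P$ with $T=\eta(R)+1$. Unless a sink is found, the output is lower than $p$ and than the entire layer. Make it the pivot, and keep the half of $P$ containing it, including the layer. The invariant is preserved at a cost of

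$$O_K\!\left(\frac{R^2}{\eta(R)}+\frac{\eta(R)}{\log\log R}\right)=O_K\!\left(\frac{R}{\sqrt{\log\log R}}\right).$$

**Termination.** Once $R\le16$, return a minimizer over $P$. Three cuts reduce the longest side to at most $\lceil R/2\rceil$. The cuts with $R\ge\sqrt n$ therefore cost $O_K(n/\sqrt{\log\log n})$, and the others cost $O_K(\sqrt n)$.

Part (ii) follows from Lemma 2.2 with $1/h=n=\lceil1/\varepsilon\rceil$. In (iii), the sink $v$ is a weak local minimum. In each coordinate, the two first differences adjacent to $v$ have opposite weak signs. This makes $v+(1,1,1)$ a balanced cube, as in the proof of Li's Theorem 3.5. □

### 3.3 Why the saving is not polynomial

**Theorem 3.6 (Lower bounds).** *Consider either of the following tasks with an exact value–gradient oracle:*

*(i) finding an $\varepsilon$-stationary point of a $C^\infty$ upper-smooth function;*

*(ii) finding an $\varepsilon$-sink of a 1-smooth function.*

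*Every deterministic algorithm needs $\Omega(\varepsilon^{-2}/\log^3(1/\varepsilon))$ queries for functions $\mathbb R^3\to[0,1]$, and $\Omega(\varepsilon^{-1}/\log^3(1/\varepsilon))$ queries on $\mathbb T^3$. In addition:*

*(iii) Deterministically finding a weak local minimum of an integer potential on $(\mathbb Z/n\mathbb Z)^3$, with pure and mixed second differences of magnitude at most 14, needs $\Omega(n/\log^3n)$ value queries.*

*Proof idea.* The adversary keeps many possible continuations of a descending route. A query at distance $r$ ahead rules out those passing within $O(\sqrt r)$ of it. The continuations are spread over an area of nearly $r^2$, so they survive nearly $r$ such queries. The objective is a minimum of bowls placed along the surviving routes.

Fix an integer $h\ge1$, and set

$$B=500\cdot72^2h^2,\qquad T=2hB2^h. \tag{3.7}$$

Thus $2^h=\Theta(T/\log^3T)$. A *route* is a 3-Lipschitz curve $\gamma:[0,T]\to[0,T]^3$ of the form $\gamma(t)=(t,Y(t))$. The following lemma is proved in Appendix A.

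**Lemma 3.7 (Surviving routes).** *There are integer times $t_1<\dots<t_{2^h}$ in $[0,T]$, at least $2B$ apart, for which an adversary can sustain the following game. At stage $k$ it holds a finite nonempty set $\Gamma_k$ of routes that agree on $[0,t_k]$, with head $p_k=\gamma(t_k)$. An opponent may name one point $y$ with $\|y-p_k\|\ge4B$. If $k<2^h$, the adversary then chooses $\Gamma_{k+1}\subseteq\Gamma_k$ so that any point named at this stage satisfies*

$$\|y-\gamma(t)\|^2\ge144(t-t_k)\qquad(\gamma\in\Gamma_{k+1},\ t_k<t\le T). \tag{3.8}$$

To turn the routes into a function, define $\phi_0(x)=\|x\|^2/2$ and

$$\phi_q(x)=\frac{\|x\|^2}{2}+\frac{(q-\|x\|^2)_+^2}{8q}\qquad(q>0).$$

These functions are $C^{1,1}$, and differentiation gives

$$\tfrac12\|x\|\le\|\nabla\phi_q(x)\|,\qquad 0\le\phi_q(x)-\phi_q(0)\le\tfrac12\|x\|^2,\qquad \nabla^2\phi_q\preceq2I\ \text{a.e.} \tag{3.9}$$

The *bowls of stage $k$* are

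$$x\longmapsto-9i+\phi_{144(i-t_k)_+}(x-\gamma(i)),\qquad \gamma\in\Gamma_k,\quad i\in\{0,\dots,T\}.$$

The minimum of such a bowl is $-9t_k+9|i-t_k|$.

Fix a period $S\ge4T$. Let $F_k$ be the minimum of the following *pieces* and their translates by $S\mathbb Z^3$: all bowls of stages at most $k$, and the function $\sqrt{1+\|x-\gamma(0)\|^2}$. This minimum is locally finite, and $-9T\le F_k\le S$. A piece is *active* where it attains the minimum. If $g$ is a convex combination of gradients of pieces active at $y$, then

$$F_k(y+z)\le F_k(y)+\langle g,z\rangle+\|z\|^2\qquad(z\in\mathbb R^3). \tag{3.10}$$

Write $d_k(y)=\operatorname{dist}(y,p_k+S\mathbb Z^3)$.

**Lemma 3.8 (Freezing a value).**

*(a) We have $-9t_k\le F_k(y)\le-9t_k+d_k(y)^2/2$.*

*(b) If $d_k(y)>1$, every piece active at $y$ has gradient norm greater than $1/2$ there.*

*(c) If $d_k(y)\ge4B$, naming one translate of $y$ at stage $k$ ensures that $F_{k'}(y)=F_k(y)$ for all $k'\ge k$.*

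*Proof.* Part (a) follows from the minima of the bowls and from the bowl centered at $p_k$.

For (b), every bowl other than the current head bowl has a companion whose center is within distance 3 and whose minimum is lower by 9. To find it, move $i$ one step toward the head time of the bowl's stage. An earlier head bowl is also a bowl of stage $k$, so it has a companion as well. Within distance one of the original center, the companion is strictly lower, by (3.9) and $4^2/2<9$. Likewise, the bowl with $i=0$ is lower than the square-root piece within distance one of $\gamma(0)$. Thus every piece active at $y$ is centered more than one unit away, which gives the gradient bound.

For (c), name a translate of $y$ in the cube of side $S$ concentric with $[0,T]^3$. Every other translate is at least $3T/2$ from all routes, so it satisfies (3.8) automatically. Compare a later bowl for $(\gamma,i)$ with the stage-$k$ bowl for the same pair. If $i\le t_k$, they coincide. Otherwise (3.8) shows that the correction term in the stage-$k$ bowl vanishes at every translate of $y$. The later bowl cannot be lower there. □

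*Proof of Theorem 3.6.* Count the output as one more query, and repeat the old answer when a point is queried again modulo $S\mathbb Z^3$.

Given a new query $x$, advance through the stages, naming nothing, until $d_k(x)\ge6B$. The first coordinates of the heads are at least $2B$ apart modulo $S$, so this takes at most six advances. We then answer, freeze one value, and advance once more. The adversary can therefore answer

$$\lfloor2^h/7\rfloor=\Omega(T/\log^3T)$$

queries.

**Upper-smooth functions.** Take $S=4T$. Answer a query $x_j$ with $v_j=F_k(x_j)$ and the gradient $g_j$ of an active piece, and freeze this value. Lemma 3.8 gives $\|g_j\|>1/2$. At the end, form

$$\min\Big\{5T,\ \min_{j,\ z\in S\mathbb Z^3}\big[v_j+\langle g_j,x-x_j-z\rangle+2\|x-x_j-z\|^2\big]\Big\}.$$

By (3.10), each quadratic exceeds the final $F_k$ by at least $\|x-x_j-z\|^2$. Hence this function is at least $-9T$, and near each $x_j$ it equals the quadratic belonging to $x_j$.

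Convolve it with a smooth radial probability kernel of sufficiently small support. Convolution adds the same constant to every quadratic, and we subtract that constant. The result is a periodic $C^\infty$ function $G$ that reproduces all answers and satisfies $\nabla^2G\preceq4I$ and $-10T\le G\le5T$.

**Smooth functions.** Appendix B gives a second answering rule, valid for every $S\ge4T$. Its answers agree with an $S$-periodic function $G$ that has 12-Lipschitz gradient and range in $[-9T,S]$. Every query $x$ satisfies

$$\min_{i,\pm}G(x\pm\rho e_i)\le G(x)-\tfrac65\rho^2\qquad(0<\rho\le1/200). \tag{3.11}$$

**Scaling.** For (i) and (ii), take $S=4T$ and

$$f(x)=\frac{G(\lambda x)+10T}{16\lambda^2}.$$

The two constructions give an upper-smooth and a 1-smooth function, respectively. Suppose $\varepsilon\le1/(200\lambda)$. In (i), every queried gradient has norm greater than $1/(32\lambda)>\varepsilon$. In (ii), every query admits a coordinate step of length $\varepsilon$ that gains at least $3\varepsilon^2/40$, so no query is an $\varepsilon$-sink.

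With $\lambda=\sqrt T$, the range of $f$ lies in $[0,1]$. With $\lambda=4T$, the function is 1-periodic. The largest admissible $h$ gives $T=\Theta(\varepsilon^{-2})$ and $T=\Theta(\varepsilon^{-1})$, respectively.

For (iii), take $S=n/200$ and the largest $h$ with $4T\le S$. The potential $\lfloor200^2G(v/200)\rfloor$ has second differences of magnitude at most $12+2$. By (3.11), every queried vertex has a strictly lower neighbor. □

## 4 What the tie in dimension three leaves

Both halves of the paper use the same fact: at distance $r$ from the current point, one query controls an area of order $r$. The algorithm adds up these areas over many scales on a single wall. The adversary spreads its routes widely enough that the sum stays below the available area. Table 1 collects the resulting bounds.

**Table 1:** Deterministic query bounds, up to constants, with $X=1/\varepsilon$.

| Problem | Lower bound | Upper bound |
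|---|---|---|
| Stationary point, upper-smooth $f:\mathbb R^3\to[0,1]$ | $X^2/\log^3X$ | $X^2/\log\log X$ |
| Stationary point, upper-smooth $f$ on $\mathbb T^3$ | $X/\log^3X$ | $X/\sqrt{\log\log X}$ |
| $\varepsilon$-sink, 1-smooth $f:\mathbb R^3\to[0,1]$ | $X^2/\log^3X$ | $X^2/\log\log X$ |
| Weak local minimum, periodic integer potential, fixed $K\ge14$ | $n/\log^3n$ | $n/\sqrt{\log\log n}$ |

In each row the exponent is determined, and the complexity is of strictly smaller order than the corresponding power. Two questions remain.

1. **Is the iterated logarithm the true saving for sinks?** A wall with $2m$ phases affects an exponentially small part of a move, which limits our recursion to $m=O(\log\log T)$. Our adversary pays at every scale, even when no query threatens that scale. An adversary that pays only for actual threats might close the gap.

2. **Can saddle points give a polynomial saving for 1-smooth functions?** Theorem 3.6 shows that a deterministic $O(\varepsilon^{-2+c})$ algorithm on $\mathbb R^3$, with $c>0$, would have to use the lower curvature bound. It would also have to return points that are not $\varepsilon$-sinks on some inputs.

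## References

- Itai Benjamini, Robin Pemantle, and Yuval Peres. Unpredictable paths and percolation. *Annals of Probability*, 26(3):1198–1211, 1998.
- Béla Bollobás and Imre Leader. The angel and the devil in three dimensions. *Journal of Combinatorial Theory, Series A*, 113(1):176–184, 2006.
- Sébastien Bubeck and Dan Mikulincer. How to trap a gradient flow. *SIAM Journal on Computing*, 53(4):803–824, 2024.
- John H. Conway. The angel problem. In *Games of No Chance*, MSRI Publications 29, pages 3–12, 1996.
- Alexandros Hollender and Manolis Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Mathematical Programming*, 213:281–341, 2025.
- Peter W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102:1–15, 1990.
- Martin Kutz. Conway's angel in three dimensions. *Theoretical Computer Science*, 349(3):443–451, 2005.
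- Jean-Michel Lasry and Pierre-Louis Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.
- Xiaoyu Li. Scale-adaptive cut-and-flow for stationary-point search on periodic domains. Preprint.
- Weiming Ou, Andrea Paudice, and Xiao Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.
- Stephen A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3(1):60–80, 1993.
- Huanjian Zhou, Chengchang Liu, and Taiji Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## A The surviving routes

We prove Lemma 3.7.

**The family.** Take a complete binary tree with leaves at level 0 and root at level $h$, and put $b_j=B2^j$. Follow its depth-first tour from left to right, spending time $b_j$ on each traversal of an edge whose lower end has level $j$. The tour lasts $T$.

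For a nonroot vertex $v$ at level $j$, let $I_v$ be the time interval from leaving its parent toward $v$ until returning to that parent. Induction gives $|I_v|=2(j+1)b_j$. For the root, let $I_v=[0,T]$. In both cases $|I_v|\le2hb_j$. Let $t_k$ be the time of the visit to the $k$th leaf. These times are at least $2B$ apart.

There are two kinds of labels:

- each nonroot vertex $v$ at level $j$ has a label $\xi_v\in\{0,\dots,b_j-1\}^2$;
- each *visit* to an internal vertex at level $j$ has a label $\zeta\in\{0,\dots,b_j-1\}^2$.

At a visit to $v$, let $Y$ be that visit's $\zeta$, taken to be zero at a leaf, plus the sum of the $\xi$ labels on the path from the root to $v$. Interpolate linearly between visits. Each coordinate of $Y$ is 2-Lipschitz and lies in $[0,2b_h]\subseteq[0,T]$. Hence $(t,Y(t))$ is a route. Note that $\xi_v$ affects $Y$ only inside $I_v$.

At stage $k$, the fixed labels are the $\zeta$ labels of visits before $t_k$ and the $\xi_v$ whose intervals begin before $t_k$. They determine the route on $[0,t_k]$.

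**Obstacles.** When $y$ is named at stage $k$, put $z=\min\{y_1,T\}$ and $w=(y_2,y_3)$. If $z\ge t_k+B/2$, place an *obstacle* at time $z$. A route *hits* it if

$$\|Y(z)-w\|\le72\sqrt{z-t_k}.$$

Let $\Gamma_k$ consist of the routes that respect the fixed labels and hit no obstacle from earlier stages.

To verify (3.8), suppose a route through $p_k$ has $\|y-\gamma(t)\|<12\sqrt r$, where $r=t-t_k>0$. Then $4B<3r+12\sqrt r$. Since $B\ge576$, this forces $r>B$ and $12\sqrt r\le r/2$. It follows that $|z-t|<12\sqrt r$ and $z-t_k\ge r/2\ge B/2$. Thus an obstacle was placed, and the route hits it because

$$\|Y(z)-w\|\le48\sqrt r\le72\sqrt{z-t_k}.$$

It remains to keep $\Gamma_k$ nonempty.

**Risk.** The *risk* of an obstacle is the probability of hitting it when the unfixed labels are independent and uniform.

Consider an obstacle at time $z$ placed at stage $k$. Let $v$ be the lowest ancestor of the $k$th leaf, including the leaf itself, such that $z\in I_v$. Let $j$ be its level. Some unfixed label with at least $b_j/2$ possible values per coordinate has coefficient at least $1/2$ in $Y(z)$. There are three cases.

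- If $j=0$, use the next $\zeta$ label, since $z-t_k\ge B/2$.
- If $j>0$ and $z$ lies on the return edge from $v$ to its parent, use the $\zeta$ label at the nearer endpoint.
- Otherwise $z\in I_{v'}$, where $v'$ is the right child of $v$ and has not yet been entered. The coefficient of $\xi_{v'}$ is one, except on the edge $vv'$. There it and the coefficient of an unfixed $\zeta$ label of $v$ sum to one.

Condition on all other labels. At most $5\cdot72\sqrt{z-t_k}$ values of each coordinate of this label can produce a hit. Since $z-t_k\le2hb_j$, the initial risk is at most

$$\frac{200\cdot72^2h}{b_j}=2^{-j}\theta,\qquad \theta=\frac{2}{5h}. \tag{A.1}$$

**The strategy.** To reach the next leaf, first fix the new $\xi$ labels in tour order. By averaging, each can be chosen without increasing the total risk. Then fix the new $\zeta$ labels so that no obstacle up to that leaf is hit. We show inductively that this is possible.

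Let $\mu(v)$ be the total risk of the obstacles located after the start of $I_v$, just before $\xi_v$ is fixed. Set $\mu=0$ at the root. Let $v_1,v_2$ be the left and right children of $v$, at level $j$.

No obstacle is added between fixing $\xi_v$ and $\xi_{v_1}$, so $\mu(v_1)\le\mu(v)$. The labels fixed after $\xi_v$ and before $\xi_{v_2}$ do not affect $Y$ beyond $I_{v_1}$. During that period at most $2^j$ obstacles are placed. By (A.1), each one beyond $I_{v_1}$ has risk at most $2^{-j}\theta$. Hence

$$\mu(v_2)\le\mu(v)+\theta.$$

Every leaf therefore has $\mu\le h\theta$. At stage $k$, the obstacles already passed have risk zero, and the $\zeta$ labels before $t_k$ do not affect later times. The total risk, including a new obstacle, is thus at most $(h+1)\theta<1$. In particular, $\Gamma_k$ is nonempty.

After the next $\xi$ labels are fixed, the total risk is still less than one. Some completion then hits no obstacle, and we take the required $\zeta$ labels from it. This completes the induction. □

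## B Two-sided smoothing

We construct the answering rule used for (3.11). Following Lasry and Lions (1986), define

$$G_k(x)=\max_y\big\{F_k(y)-6\|y-x\|^2\big\}.$$

This function is $S$-periodic and takes values in $[-9T,S]$.

Fix $x$, let $y$ be a maximizer, and put $g=12(y-x)$. Let $\mathcal C$ be the convex hull of the gradients of the pieces active at $y$. Then $g\in\mathcal C$, since otherwise a separating direction would increase the maximized expression.

For any $g'\in\mathcal C$, insert (3.10) into the definition of $G_k(x+b)$ and maximize the resulting quadratic. This gives

$$G_k(x+b)\le G_k(x)+\langle g,b\rangle-6\|b\|^2+\tfrac1{20}\|g'-g+12b\|^2. \tag{B.1}$$

Take $g'=g$ for an upper bound, and use the same point $y$ for a lower bound:

$$-6\|b\|^2\le G_k(x+b)-G_k(x)-\langle g,b\rangle\le\tfrac65\|b\|^2. \tag{B.2}$$

These estimates hold at every $x$, so $\nabla G_k(x)=g$ and $\nabla G_k$ is 12-Lipschitz.

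**Consistency.** Apply (3.10) with $z=-g/2$. Together with Lemma 3.8(a), it gives $\|g\|^2\le2d_k(y)^2$, and hence $\|x-y\|\le d_k(y)/8$. A query with $d_k(x)\ge6B$ therefore has $d_k(y)\ge4B$.

Answer the query with $(G_k(x),g)$, and freeze $F_k(y)$. For every later stage $k'$, we have $G_{k'}\le G_k$ with equality at $x$. Both functions are differentiable, so their gradients at $x$ agree. Thus the final function reproduces all answers, and it suffices to prove (3.11) for $G_k$.

**A lower neighbor.** Let $0<\rho\le1/200$. If $\|g\|\ge1/4$, some $b=\pm\rho e_i$ has $\langle g,b\rangle\le-\rho/7$. Then (B.2) gives a decrease of at least $\rho/7-\frac65\rho^2\ge\frac65\rho^2$.

Suppose $\|g\|<1/4$. By Carathéodory's theorem, $g$ is a convex combination of at most four active gradients. One of them, $g_1$, has weight at least $1/4$. Put $w=(g_1-g)/4$. Then $g+tw\in\mathcal C$ for $|t|\le1$, and Lemma 3.8(b) gives $\|w\|>1/16>12\rho$.

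Choose $i$ with $|w_i|\ge\|w\|/\sqrt3$, and choose the sign of $b=\pm\rho e_i$ so that $\langle g,b\rangle\le0$. In (B.1), we can choose $g'=g+tw$ to cancel the component of $12b$ parallel to $w$. The orthogonal component of $b$ has squared norm at most $2\rho^2/3$. Therefore

$$G_k(x+b)-G_k(x)\le-6\rho^2+\frac{144}{20}\cdot\frac23\rho^2=-\frac65\rho^2.$$

This proves (3.11) and completes the proof of Theorem 3.6. □
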